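# Approximate inclusion of DAG models

Claude

*Autonomous unpublished manuscript*

This paper deals with the stability of an arithmetic criterion for the inclusion of DAG models. In Chapter 8 of [12], Studený showed that the conditional independence (CI) model of an acyclic directed graph $K$ is contained in that of $L$ exactly when the difference $u_L-u_K$ of their standard imsets is a sum of elementary imsets. In that case $L$ can be reached from $K$ in the search space of DAG models without adding any arrow. The question treated here is how much of this survives if the criterion holds only after a small correction by non-negative real multiples of elementary imsets.

Very little survives. For every $\varepsilon>0$ and all large $n$, there are pairs of graphs on $n$ nodes for which the total weight of the correction is bounded in terms of $\varepsilon$ alone, although every path from $K$ to $L$ adds at least $n^{1-\varepsilon}$ arrows. The exponent 1 is the right one: if a correction of weight $s$ exists, then $O(sn\log^2 n)$ additions suffice.

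The results are stated and related to earlier work in Section 1. The examples are constructed in Section 2, and the upper bounds are derived in Section 3.

## 1 Two ways to measure the failure of inclusion

**Basic concepts**

All graphs $K,L,G$ are acyclic directed graphs over a set $N$ with $n\ge2$ elements. Juxtaposition of sets denotes their union.

A *route* is a sequence of nodes, possibly with repetitions, in which consecutive nodes are joined by an arrow. An inner occurrence of a node is a *collider* if both neighbouring arrows point to it. A route is *active* with respect to $C$ if its colliders are in $C$ and all its other occurrences of nodes are outside $C$. The model $\mathcal M_G$ consists of the triplets $\langle A,B|C\rangle$ of disjoint sets for which no such route joins $A$ and $B$. This is equivalent to d-separation.

Let $\delta_A$ be the indicator of $A$ on the power set of $N$. The *standard imset* of $G$ and the *elementary imsets* are

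$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\{\delta_{pa_G(i)}-\delta_{i\cup pa_G(i)}\},\qquad u_{\langle a,b|C\rangle}=\delta_{abC}+\delta_C-\delta_{aC}-\delta_{bC}.$$

The *search space* is the Hasse diagram of the inclusion ordering of DAG models. Three known facts will be used.

**(F1)** One has $\mathcal M_K\subseteq\mathcal M_L$ iff $u_L-u_K$ is a (possibly empty) sum of elementary imsets; see Lemma 8.6 in [12].

**(F2)** The model $\mathcal M_L$ covers $\mathcal M_K$ iff $u_L-u_K$ is elementary, and also iff, up to Markov equivalence, $L$ arises from $K$ by removing one arrow; see Lemma 8.5 and Consequence 8.4 in [12]. The opposite move, from $L$ to $K$, will be called an *addition*.

**(F3)** Number the nodes $1,\dots,n$ so that the arrows of $K$ lead from smaller to larger numbers. Call $\langle i,j\,|\,\{1,\dots,j-1\}\setminus i\rangle$ a *basic triplet* if $i<j$ are not adjacent in $K$. Then $\mathcal M_K\subseteq\mathcal M_G$ iff $\mathcal M_G$ contains all basic triplets. This follows from the intersection property of d-separation and the equivalence of the ordered local and global Markov properties [11, 15].

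**Arithmetic and graphical measures**

Two measures describe how far a pair $K,L$ is from inclusion in arithmetic terms.

- The *defect* $\mathsf{def}(K,L)$ is the least sum of real numbers $\lambda_\tau\ge0$, indexed by triplets $\tau=\langle a,b|C\rangle$, such that $u_L-u_K+\sum_\tau\lambda_\tau u_\tau$ lies in the convex cone generated by the elementary imsets.
- The *gain* is
$$\mathsf{gain}(K,L)=\sup\frac{\mathsf{MLL}(L,D)-\mathsf{MLL}(K,D)}{d\cdot\ln r},$$
where $\mathsf{MLL}$ is the maximized log-likelihood. The supremum is over all $r\ge2$, all $d\ge1$ and all databases $D$ of length $d$ in which each variable takes at most $r$ values.

Three other measures are graphical.

- $\mathsf{add}(K,L)$ is the least number of additions on a path from $K$ to $L$ in the search space.
- $\mathsf{rem}(K,L)$ is the least number of arrows whose removal from $L$ leaves a graph $L'$ with $\mathcal M_K\subseteq\mathcal M_{L'}$.
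- $\mathsf{iso}(K,L)$ is the least size of a *repair*. This is a set of nodes such that removing all arrows incident with them from $L$ leaves such a graph $L'$.

The defect has a dual description. Let $h$ be a submodular set function with $h(\emptyset)=0$. For disjoint sets put

$$h(A|C)=h(AC)-h(C),\qquad I_h(A;B|C)=h(A|C)-h(A|BC)\ge0,$$

and write $h[G]=\sum_i h(i|pa_G(i))$. The scalar product of $-h$ with $u_G$ is $h[G]-h(N)$, and its scalar product with $u_{\langle a,b|C\rangle}$ is $I_h(a;b|C)$. By the Farkas lemma, the condition in the definition of the defect says that

$$h[K]\le h[L]+\sum_{\langle a,b|C\rangle}\lambda_{\langle a,b|C\rangle}\cdot I_h(a;b|C)\qquad\text{for every submodular }h. \tag{1.1}$$

OBSERVATION 1.1 For every pair of graphs one has $\mathsf{gain}\le\mathsf{def}\le\mathsf{add}\le\mathsf{rem}$ and $\mathsf{iso}\le\mathsf{add}$.

**Proof:** If $h$ is the entropy function of the empirical measure of $D$, then $\mathsf{MLL}(G,D)=-d\cdot h[G]$ by formula (8.9) in [12]. As $I_h(a;b|C)\le\ln r$, the first inequality follows from (1.1).

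Consider a path from $K$ to $L$ whose additions correspond, by (F2), to the imsets $u_{\langle a_t,b_t|C_t\rangle}$. Then $u_L-u_K+\sum_t u_{\langle a_t,b_t|C_t\rangle}$ is the sum of the elementary imsets of the remaining moves. Hence $\mathsf{def}\le\mathsf{add}$.

Let $X$ be the set of the nodes $a_t$, and apply the linear map $\delta_A\mapsto\delta_{A\setminus X}$ to this identity. It annihilates every $u_{\langle a_t,b_t|C_t\rangle}$, sends each elementary imset to an elementary imset or zero, and sends $u_G$ to the standard imset of the subgraph induced on $N\setminus X$. By (F1), inclusion holds after $X$ is isolated in both graphs. Isolating $X$ in $K$ only enlarges its model, so $X$ is a repair.

Finally, if $L'$ is as in the definition of $\mathsf{rem}$, one can go from $K$ to $L'$ without additions and then restore the removed arrows one by one. $\square$

**The results**

By (F1), the defect vanishes whenever $\mathcal M_K\subseteq\mathcal M_L$. One might hope that a bounded defect allows a bounded number of additions. This is far from true.

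THEOREM 1.1 For every $k\ge1$ and every even $q\ge2$ there are graphs $K,L$ on at most $211\cdot2^k q^{k+3}$ nodes such that every node of $L$ is incident with at most four arrows and

$$\mathsf{def}(K,L)\le2^k,\qquad \mathsf{add}(K,L)\ge\mathsf{iso}(K,L)\ge q^k .$$

Thus, on every binary database, the maximized log-likelihood of $L$ exceeds that of $K$ by at most $2^k$ bits per record. For fixed $k$, the number of additions is nevertheless at least of order $n^{k/(k+3)}$.

THEOREM 1.2 For all graphs $K,L$ on $n$ nodes,

$$\mathsf{rem}(K,L)\le70\,n\,\lceil\log_2 2n\rceil^2\cdot\mathsf{gain}(K,L).$$

CONSEQUENCE 1.1 The maximum of $\mathsf{add}/\mathsf{def}$ over pairs on $n$ nodes with $\mathcal M_K\not\subseteq\mathcal M_L$ lies between $n\cdot2^{-O(\sqrt{\log n})}$ and $O(n\log^2n)$. In particular, it equals $n^{1+o(1)}$.

The last result locates the values of the defect at which the behaviour changes.

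THEOREM 1.3 Fix a real $s\ge0$. Let $\Phi_s(n)$ be the maximum of $\mathsf{iso}(K,L)$ over pairs on $n$ nodes with $\mathsf{def}(K,L)\le s$.

**(i)** If $s<1$ then $\Phi_s(n)=0$, while $\Phi_1(n)=1$.

**(ii)** If $1<s<2$ then $\Phi_s(n)=\Theta(\log n)$.

**(iii)** If $s\ge2$, $k=\lfloor\log_2s\rfloor$ and $m=\lfloor s\rfloor$, then $\Phi_s(n)=\Omega(n^{k/(k+3)})$ and $\Phi_s(n)=O(n^{m/(m+1)}\log n)$.

The implied constants depend on $s$. The same statements hold with $\mathsf{gain}$ in place of $\mathsf{def}$.

REMARK 1.1 The facts (F1) and (F2) rest on a conjecture of Meek [10], confirmed in a special case in [9] and in general by Chickering [1]. Kenig [8] proved that CI statements read off by d-separation hold approximately whenever those defining the graph do. In her setting the implication is exact and the probability measure is perturbed. Here the implication itself fails.

The distance in the search space was introduced by Taeb, Guo and Henckel [14]. It equals $2\cdot\mathsf{add}(K,L)$ plus the number of arrows of $K$ minus that of $L$. Kang et al. [7] bound it from below by hitting sets of mismatches between the graphs. I know of no earlier result which relates the graphical measures to the defect or the gain beyond the easy inequalities of Observation 1.1. $\triangle$

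REMARK 1.2 A linear gap between $\mathsf{gain}$ and $\mathsf{add}$ alone is easy to obtain. Let $K$ have no arrows and let $L$ consist of one node with $n-1$ parents. The gain is 1 because one variable carries little information. In this example, however, the defect is $n-1$ and one node is a repair. In Theorem 1.1 the degrees in $L$ are bounded, and the imset arithmetic itself underestimates the failure of inclusion. $\triangle$

## 2 Schemes

A *scheme* $S=(K,L,E)$ consists of two graphs over $N$ and a set $E$ of pairwise disjoint arrows of $L$, called *links*. Every link $z\to z'$ is required to satisfy $pa_L(z)=\emptyset$ and $pa_L(z')=\{z\}$. A node which lies on no link is *ordinary*. Write $\mathsf{iso}(S)$ for $\mathsf{iso}(K,L)$.

A number $\lambda\in[0,1]$ is an *admissible weight* for $S$ if

$$h[K]\le h[L]+\lambda\sum_{z\to z'\in E}I_h(z;z'|\emptyset)$$

for every submodular $h$. By (1.1), one then has $\mathsf{def}(K,L)\le\lambda\cdot|E|$.

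In the *trivial scheme* $S_0$ there are two nodes, $K$ has no arrow and $L$ is a single link. The weight 1 is admissible and $\mathsf{iso}(S_0)=1$.

### 2.1 Expansion of a scheme

The following operation takes many copies of a scheme and replaces each of their links by a chain. All the copies build their chains from one common supply of new links.

Let $S=(K,L,E)$ be a scheme, $J$ a finite set and $T,\ell\ge1$. For every $t=1,\dots,T$, let pairwise disjoint non-empty sets $J_{t,g,j}\subseteq J$ be given, where $g\in E$ and $1\le j\le\ell$. They are the *groups* of the $t$-th copy. The *expansion* $S^+=(K^+,L^+,E^+)$ has three blocks of nodes for every $t$:

- a copy $N_t$ of $N$,
- the set $C_t$ of *joints* $c_{t,g,j}$, where $g\in E$ and $0<j<\ell$,
- the set $Y_t=\{y_{e,t},\,y'_{e,t};\ e\in J\}$.

Denote the copies in $N_t$ of the tail and the head of $g$ by $c_{t,g,0}$ and $c_{t,g,\ell}$. The graph $L^+$ has the following arrows.

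**(a)** In each $N_t$, the copies of those arrows of $L$ which are not links.

**(b)** The arrows $y_{e,t}\to c_{t,g,j-1}$ and $y'_{e,t}\to c_{t,g,j}$, whenever $e\in J_{t,g,j}$.

**(c)** For every $e\in J$, the arrows of the *arch*
$$y_{e,1}\leftarrow y_{e,2}\leftarrow\dots\leftarrow y_{e,T}\to y'_{e,T}\to\dots\to y'_{e,2}\to y'_{e,1}.$$

The new links are the arrows $y_{e,T}\to y'_{e,T}$.

To define $K^+$, order the blocks as $C_1,N_1,Y_1,\dots,C_T,N_T,Y_T$ and draw all arrows from earlier blocks to later ones. Put a copy of $K$ on each $N_t$ and a complete acyclic directed graph on each other block. Both graphs are acyclic, and $S^+$ is a scheme. The union of the blocks preceding $C_t$ will be denoted by $P_t$.

### 2.2 Admissible weights

LEMMA 2.1 If $\lambda$ is admissible for $S$, then $\lambda/\ell$ is admissible for $S^+$.

**Proof:** For $\mu\in[0,1]$ put

$$h_\mu(y,y'|C)=h(yy'|C)+\mu I_h(y;y'|C)=(1-\mu)\,h(yy'|C)+\mu\,\{h(y|C)+h(y'|C)\}.$$

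The second expression shows that this quantity does not increase when $C$ is enlarged. The admissibility of $\lambda$ says that

$$h[K]\le\sum_{z\to z'\in E}h_\lambda(z,z'|\emptyset)+\sum_{i\text{ ordinary}}h(i|pa_L(i)). \tag{2.1}$$

Let $h$ be submodular on the nodes of $S^+$, let $pa$ refer to $L^+$, and put $\mu=\lambda/\ell$. One has $h[K^+]=\sum_t\Gamma_t$, where

$$\Gamma_t=h(C_t|P_t)+\sum_{i\in N_t}h(i|pa_{K^+}(i))+h(Y_t|P_tC_tN_t).$$

**I.** The first claim is that, for every $t$,

$$\Gamma_t\le\sum_{e\in J}h_\mu(y_{e,t},y'_{e,t}|P_t)+\sum_{i\in C_tN_t}h(i|pa(i)). \tag{2.2}$$

Fix $t$, omit it from the indices of nodes and groups, and put $f=h(\cdot|P_t)$. For a link $g$, let $C_g$ be the set of its joints and $z_g,z_g'$ its ends in $N_t$. Let $J_g$ be the union of its groups, $Y_g=\{y_e,y_e';\ e\in J_g\}$ and $V_g=C_gz_gz_g'Y_g$. Let $J_0$ be the set of those $e\in J$ which lie in no group of this copy.

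Bound the middle term of $\Gamma_t$ by (2.1), applied to the submodular function $f(\cdot|C_t)$. Split the other two terms by subadditivity, and then shrink the conditioning sets. The terms which belong to $g$ add up to

$$f(C_g)+f_\lambda(z_g,z_g'|C_g)+f(Y_g|C_gz_gz_g')=f(V_g)+\lambda I_f(z_g;z_g'|C_g).$$

Therefore

$$\Gamma_t\le\sum_{g\in E}\{f(V_g)+\lambda I_f(z_g;z_g'|C_g)\}+\sum_{e\in J_0}f(y_ey_e')+\sum_i h(i|pa(i)), \tag{2.3}$$

where $i$ runs through the copies in $N_t$ of the ordinary nodes of $S$.

Put $\Lambda_g=\sum_{e\in J_g}f(y_ey_e')+\sum_{j=0}^{\ell}f(c_{g,j}|pa(c_{g,j}))$. The chain rule gives $f(V_g)\le\Lambda_g$. Moreover, for every $j=1,\dots,\ell$,

$$f(V_g)+I_f(z_g;z_g'|C_g)\le\Lambda_g+\sum_{e\in J_{g,j}}I_f(y_e;y_e'|\emptyset). \tag{2.4}$$

Indeed, let $A$ consist of $c_{g,0},\dots,c_{g,j-1}$, of the pairs $y_e,y_e'$ from the groups before the $j$-th, and of the nodes $y_e$ with $e\in J_{g,j}$. Put $B=V_g\setminus A$. Every $c_{g,i}$ lies in the same part as all its parents. By the chain rule, the right-hand side of (2.4) is thus at least $f(A)+f(B)=f(V_g)+I_f(A;B|\emptyset)$. Since $z_g\in A$, $z_g'\in B$ and $C_g\subseteq AB$, one has $I_f(A;B|\emptyset)\ge I_f(z_g;z_g'|C_g)$.

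Add the $\ell$ inequalities (2.4), each with weight $\mu$, to the inequality $f(V_g)\le\Lambda_g$ taken with weight $1-\lambda$. The expression in braces in (2.3) is then at most $\Lambda_g+\mu\sum_{e\in J_g}I_f(y_e;y_e'|\emptyset)$. This implies (2.2).

**II.** The second claim is that, for every $e\in J$,

$$\sum_{t=1}^Th_\mu(y_{e,t},y'_{e,t}|P_t)\le h_\mu(y_{e,T},y'_{e,T}|\emptyset)+\sum_{t<T}\{h(y_{e,t}|y_{e,t+1})+h(y'_{e,t}|y'_{e,t+1})\}. \tag{2.5}$$

Both sides are affine in $\mu$, so it suffices to consider $\mu=0$ and $\mu=1$. Recall that $P_t\supseteq Y_1\cdots Y_{t-1}$. If $\mu=0$, the left-hand side is at most the value of $h$ on the whole arch. If $\mu=1$, it is at most $h(y_{e,1}\cdots y_{e,T})+h(y'_{e,1}\cdots y'_{e,T})$. In both cases, (2.5) follows from the chain rule applied in the order of decreasing $t$.

**III.** Sum (2.2) over $t$ and use (2.5). The result is (2.1) for $S^+$ and $\mu$. $\square$

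### 2.3 Repairs

LEMMA 2.2 Let $X$ be a repair of $S^+$, and let $R$ be the set of those $e\in J$ whose arch meets $X$. Let $\nu_t$ be the number of groups of the $t$-th copy which are contained in $R$. Then

$$\mathsf{iso}(S)\le|X\cap C_tN_t|+\nu_t\qquad\text{for every }t.$$

**Proof:** Identify $N$ with $N_t$. Call a link $g\in E$ *broken* if, in the $t$-th copy, one of its joints is in $X$ or one of its groups is contained in $R$. Let $X_t$ consist of $X\cap N_t$ and the tails of the broken links. It suffices to show that $X_t$ is a repair of $S$.

Suppose it is not. Then there are $\langle a,b|C\rangle\in\mathcal M_K$ and a route in $L$ from $a$ to $b$ which is active with respect to $C$ and avoids $X_t$. Take a shortest such route, and let $z\to z'$ be a link.

The node $z$ is never a collider, so a piece $z,z',z$ could be shortened to $z$. Hence no such piece occurs, and $z'$ is never a collider either. A piece $z',z,z'$ could then be shortened to $z'$. Thus, at each end of a traversed link, the route either stops or continues along an arrow of type (a) which points away from that end.

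No traversed link $g$ is broken. For each $j=1,\dots,\ell$, choose $e\in J_{t,g,j}\setminus R$ and form the piece

$$c_{t,g,j-1}\leftarrow y_{e,t}\leftarrow\dots\leftarrow y_{e,T}\to y'_{e,T}\to\dots\to y'_{e,t}\to c_{t,g,j}.$$

Replace every traversal of $g$ by the concatenation of these pieces. This gives a route in $L^+$ which avoids $X$. The joints are its only new colliders, and its other new nodes lie in $Y_t\cdots Y_T$. It is therefore active with respect to $CP_tC_t$.

On the other hand, $\langle a,b|CP_tC_t\rangle\in\mathcal M_{K^+}$. Indeed, an active route from $a$ to $b$ in $K^+$ cannot visit a block after $N_t$, since it would have a collider in such a block. Nor can it step from $N_t$ to an earlier block, since it would have a non-collider in the conditioning set. It would thus stay in $N_t$, contrary to $\langle a,b|C\rangle\in\mathcal M_K$. This contradicts the assumption that $X$ is a repair. $\square$

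### 2.4 Choice of the groups

The next lemma is a standard sparsity property of random regular graphs.

LEMMA 2.3 Let $M$ be even and $q\ge1$. There are $2q$ perfect matchings of an $M$-element set such that every subset $R$ with $|R|\le M/(42q^2)$ contains at most $2|R|$ of their pairs, counted with multiplicity.

**Proof:** Choose the matchings independently and uniformly. Let $|R|=j$, where $1\le j\le M/(42q^2)$. There are at most $qj^2$ events of the form "a given pair in $R$ belongs to a given matching". Any $2j$ of them occur together with probability at most $(M-4j)^{-2j}\le(2/M)^{2j}$. The probability that some set of size $j$ violates the claim is thus at most

$$\binom Mj\binom{qj^2}{2j}\Big(\frac2M\Big)^{2j}\le\Big(\frac{\mathrm e^3q^2j}{M}\Big)^j<2^{-j}.$$

The sum of these probabilities is less than 1. $\square$

**Proof of Theorem 1.1:** Put $M_0=1$ and $M_i=42q^{i+2}$ for $i\ge1$. Starting from $S_0$, construct a scheme $S_i$ with $M_i$ links as an expansion of $S_{i-1}$ with

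$$|J|=M_i,\qquad T=2q,\qquad \ell=M_i/(2M_{i-1}).$$

The number $\ell$ is an integer because $q$ is even. The groups of the $t$-th copy are the $\ell M_{i-1}$ pairs of the $t$-th matching from Lemma 2.3, indexed arbitrarily.

**I.** By Lemma 2.1 and induction, the weight $2^i/M_i$ is admissible for $S_i$. Hence the defect of $S_k$ is at most $2^k$.

**II.** One has $\mathsf{iso}(S_i)\ge q^i$. Indeed, assume this for $i-1$, and suppose that $S_i$ has a repair $X$ with $|X|<q^i$. The arches are disjoint, so the set $R$ from Lemma 2.2 satisfies $|R|\le|X|<M_i/(42q^2)$. Thus $\sum_t\nu_t\le2|R|$. Summing the inequality of Lemma 2.2 over $t$ gives

$$2q\cdot q^{i-1}\le(|X|-|R|)+2|R|\le2|X|,$$

which is a contradiction.

**III.** The number $n_i$ of nodes satisfies $n_0=2$ and

$$n_i\le2q\,(n_{i-1}+2M_i+M_i/2)=2q\,n_{i-1}+210\,q^{i+3}.$$

By induction, $n_i\le(211\cdot2^i-210)\,q^{i+3}$.

**IV.** A node of a new arch is incident with at most three arrows, and a joint with four. An end of a link is incident with at most two other arrows. In the next expansion it loses the link and receives two parents. The degrees of ordinary nodes do not change. Hence no degree exceeds four. $\square$

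Adding isolated nodes to both graphs does not change $u_L-u_K$. It therefore does not increase the defect, and it does not decrease $\mathsf{iso}$. Consequently, the examples can be extended to any larger number of nodes.

**Proof of the lower bound in Consequence 1.1:** For large $n$ put $m=\lceil\sqrt{\log_2n}\rceil$ and $q=2^m$. Take the largest $k$ with $211\cdot2^kq^{k+3}\le n$. Then $1\le k\le m$ and $n<422\cdot2^kq^{k+4}$, so that

$$\frac{\mathsf{add}}{\mathsf{def}}\ge\frac{q^k}{2^k}>\frac{n}{422\cdot2^{6m}}.\qquad\square$$

**Proof of the lower bounds in Theorem 1.3:** The trivial scheme gives $\Phi_1(n)\ge1$. For (iii), apply Theorem 1.1 with the largest possible even $q$.

For (ii), fix a positive integer $m$ with $1+1/m\le s$, and let $j\ge1$. Expand $S_0$ with $|J|=(m+1)j$ and $\ell=mj$. Take one copy for each $\ell$-element subset of $J$, and let its groups be the singletons of that subset. The result has $2^{O(j)}$ nodes. By Lemma 2.1, its defect is at most $|J|/\ell\le s$.

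Suppose that it has a repair $X$ with $|X|\le j$, and put $i=|R|\le j$. The number of copies with $\nu_t=0$ is $\binom{\ell+j-i}{\ell}\ge j-i+1$. By Lemma 2.2, each of them contains a node of $X$ outside the arches. Hence $|X|\ge j+1$, a contradiction. Thus $\mathsf{iso}>j$. $\square$

REMARK 2.1 The idea of using the same elements in many differently arranged long paths comes from flow-cut gap constructions such as [3]. A nearly linear integrality gap for monotone circuits of growing depth is sketched in [2], and the recursion above is in that spirit. The main new ingredient is Lemma 2.1, which realizes such a gap by two standard imsets.

Inequality (2.4) says that a chain transmits no more dependence than its weakest group. Inequality (2.5) says that the dependence used by one copy is lost to the later copies. The copies must therefore share the capacity of the arches, whereas a repair has to deal with every copy. $\triangle$

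## 3 Random cuts

Fix $K$ and $L$, and number the nodes as in (F3). A *cut* for a triplet $\langle a,b|C\rangle$ is a set $X\subseteq N$ which meets every route in $L$ from $a$ to $b$ that is active with respect to $C$. It may contain $a$, $b$ or nodes of $C$. The triplet is *violated* if the empty set is not a cut. By (F3), a set is a repair iff it is a cut for every basic triplet. For a function $w$ on $N$, write $w(X)=\sum_{i\in X}w_i$.

### 3.1 Databases with a large gain

The following lemma transfers the trek separation argument of Sullivant, Talaska and Draisma [13] to finite fields. For a single route, a construction of this kind goes back to Geiger and Pearl [5].

LEMMA 3.1 Let $w:N\to\{0,1,2,\dots\}$, and let $m$ be the least value of $w(X)$ over the cuts $X$ for $\langle a,b|C\rangle$. For every sufficiently large prime $r$ there is a probability measure on $\prod_i\mathbb F_r^{w_i}$ which has rational values, is Markovian with respect to $L$, and has an entropy function $h$ with $I_h(a;b|C)\ge m\ln r$.

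**Proof:** One may assume $m\ge1$. Form a graph $G$ by replacing each node $i$ by $w_i$ *twins*, with an arrow from every twin of $i$ to every twin of $j$ whenever $i\to j$ in $L$. Let $A,B,C'$ be the sets of twins of $a$, $b$ and the nodes of $C$.

A *trek* is an ordered pair of directed paths in $G$, possibly of length zero, which start at a common node called the *top*. The left path must end in $AC'$ and the right path in $BC'$.

**I.** Let $U,V$ be sets such that, for every trek, the left path meets $U$ or the right path meets $V$. Then $|U|+|V|\ge|C'|+m$.

Indeed, the one-node treks show that $C'\subseteq U\cup V$. Hence the set $Z=(U\cap V)\cup((U\cup V)\setminus C')$ has at most $|U|+|V|-|C'|$ elements. Let $X$ consist of the nodes of $N$ which have no twin outside $Z$. As $w(X)\le|Z|$, it suffices to show that $X$ is a cut.

Otherwise, an active route avoiding $X$ lifts to a route in $G$ avoiding $Z$. Its colliders $p_1,\dots,p_k$ split it into $k+1$ treks. Only the colliders can belong to $U\cup V$, and none of them belongs to both sets. The first trek forces $p_1\in V$. Then $p_1\notin U$, so the second trek forces $p_2\in V$, and so on. The last trek contradicts the assumption on $U$ and $V$.

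**II.** Form a network from a reversed copy of $G$ and a copy of $G$, with an arrow from each node of the first to its counterpart in the second. Treks correspond to directed paths from $AC'$ in the first copy to $BC'$ in the second. By Step I and Menger's theorem, there are $|C'|+m$ treks whose left paths are pairwise disjoint and whose right paths are pairwise disjoint.

**III.** Let $\epsilon_v$ be independent and uniform on $\mathbb F_r$ at the tops of these treks, and zero at the other nodes. Define recursively

$$\xi_v=\epsilon_v+\sum_{u\to v\text{ in }G}\theta_{uv}\,\xi_u .$$

Consider the linear map from the values of $\epsilon$ at the tops to the values of $\xi$ at the ends of the left paths. Its determinant is a polynomial in the coefficients $\theta$. This polynomial is non-zero, since it equals $\pm1$ when $\theta$ is 1 on the left paths and 0 elsewhere. The same holds for the right paths. The degrees are bounded independently of $r$, so for large $r$ some choice of $\theta$ makes both determinants non-zero.

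For this choice, each of $\xi_{AC'}$ and $\xi_{BC'}$ determines all variables. The conditional mutual information of $\xi_A$ and $\xi_B$ given $\xi_{C'}$ is then $(|C'|+m)\ln r$ minus the entropy of $\xi_{C'}$, which is at least $m\ln r$. Finally, collect the twins of each node into one variable. Each such variable is a function of its parents in $L$ and of its own independent noise, so the measure is Markovian. $\square$

LEMMA 3.2 There is $x:N\to[0,\infty)$ with $x(N)\le\mathsf{gain}(K,L)$ such that, for every basic triplet, there is a random cut which contains each node $i$ with probability at most $x_i$.

**Proof:** For one triplet, the suitable vectors $x$ form the sum of the non-negative orthant and the convex hull of the indicators of its cuts. This rational polyhedron is described by $x\ge0$ and finitely many inequalities $\langle w,x\rangle\ge m$, where $w$ and $m$ are as in Lemma 3.1.

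List these inequalities for all basic triplets as $\langle w^t,x\rangle\ge m_t$, $t=1,2,\dots$, and minimize $x(N)$ subject to them. By linear programming duality, the minimum equals $\sum_tk_tm_t/k_0$ for some integers $k_0\ge1$ and $k_t\ge0$ such that $\sum_tk_tw_i^t\le k_0$ for every $i$.

Apply Lemma 3.1 to every inequality, with a common prime $r$. The entropy function of the $t$-th measure satisfies $h[L]=h(N)$. Therefore

$$h[K]-h[L]=\sum_{j}I_h\big(j;\{1,\dots,j-1\}\setminus pa_K(j)\,\big|\,pa_K(j)\big)\ge m_t\ln r,$$

because, by the chain rule, the $j$-th term dominates the value of $I_h$ on every basic triplet whose larger node is $j$.

Take the product, over all $t$, of $k_t$ independent copies of the $t$-th measure. Entropies add, and every variable takes at most $r^{k_0}$ values. The product has rational values, so it is the empirical measure of a database. Hence $\mathsf{gain}(K,L)\ge\sum_tk_tm_t/k_0$. $\square$

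### 3.2 Isolation of nodes

**Proof of the upper bounds in Theorem 1.3:** By Observation 1.1 it suffices to assume $\mathsf{gain}(K,L)\le s$. Take $x$ from Lemma 3.2. There are fewer than $n^2/2$ basic triplets, and each has a random cut of expected size at most $x(N)\le s$. If $s<1$, then no basic triplet is violated.

Let $1\le s<2$. The random cut of a violated triplet is never empty, so it is a singleton with probability at least $2-s$. The one-node cuts for that triplet thus have total $x$-weight at least $2-s$.

Draw $j$ nodes independently, with probabilities proportional to $x$. They fail to form a cut for a given triplet with probability at most $(2(s-1)/s)^j$. Hence they form a repair with positive probability for $j=1$ if $s=1$, and for some $j=O(\log n)$ if $1<s<2$.

Let $s\ge2$ and $m=\lfloor s\rfloor$. By Markov's inequality, each random cut has at most $m$ nodes with probability at least $\pi=1-s/(m+1)>0$. Put

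$$p=\Big(\frac{\ln n}{n}\Big)^{1/(m+1)},\qquad\theta=\frac{\pi p^m}{3m\ln n},\qquad H=\{i;\ x_i>\theta\}.$$

Then $|H|\le s/\theta=O(np)$.

Consider a basic triplet for which $H$ is not a cut. Choose a maximal family of its cuts of size at most $m$ whose parts outside $H$ are pairwise disjoint, and let $t$ be the size of the family. The union of these parts has $x$-weight at most $tm\theta$ and meets every cut of size at most $m$. Hence $tm\theta\ge\pi$.

Add every node to $H$ independently with probability $p$. The result fails to be a cut for the triplet with probability at most $\exp(-tp^m)\le n^{-3}$. With probability at least $1/2$, no more than $2np$ nodes are added. Thus a repair of size $O(np)$ exists. $\square$

### 3.3 Removal of arrows

The proof below combines region growing, as in [4], with charging by lost reachability, as in [6].

**Proof of Theorem 1.2:** One may assume that some basic triplet is violated. Take $x$ from Lemma 3.2. Then $s=x(N)\ge1$, and the node set of every active route for a basic triplet has $x$-weight at least 1. Put

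$$w_i=1+\frac{nx_i}{s},\qquad\kappa=\lceil\log_2 2n\rceil\ge2,\qquad\beta=\frac1{40\kappa s}.$$

Then $w_i\ge1$ and $w(N)=2n$, and the node set of every such route has $w$-weight greater than $n/s$.

**I. The procedure.** First isolate all nodes with $w_i>n/(4s)$. This removes at most $8sn$ arrows.

Then go through the stages $j=1,\dots,n$. At stage $j$ the nodes $j,\dots,n$ are called *open*. For a node $p$, let $A(p)$ be the least set which contains $p$ and all open parents of its members in the current graph. Put $W_p=w(A(p))$. For a set $U$, let $\partial U$ be the set of open nodes outside $U$ which have a child in $U$. At each stage, apply the following rules as long as possible.

**(R1)** If $p$ has an open parent and $w_p>\beta W_p$, remove all arrows from open nodes to $p$.

**(R2)** For a node $p$, let $U$ minimize $w(U)+\beta W_p|\partial U|$ among the sets with $p\in U\subseteq A(p)$. If the minimum is less than $W_p$, remove all arrows from $\partial U$ to $U$.

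Every application removes an arrow, because $\partial U=\emptyset$ implies $U=A(p)$. Hence the procedure terminates.

**II. The number of removed arrows.** The rule (R1) applies to each $p$ at most once and removes at most $W_p<w_p/\beta$ arrows. Its total is at most $2n/\beta$.

To deal with (R2), consider $\Psi=\sum_v\ln W_v$. This quantity lies between 0 and $n\ln2n$ and never increases. Suppose that an application of (R2) deprives $v\in U$ of $k$ parents. The set $U\cup A(v)$ is a competitor in the minimization, and $|\partial(U\cup A(v))|\le|\partial U|-k$. Hence

$$w(A(v)\setminus U)\ge\beta W_p\,k\ge\beta W_v\,k.$$

After the removal, $A(v)$ is contained in $U$. Thus $W_v$ is multiplied by at most $1-\beta k$, and $\ln W_v$ falls by at least $\beta k$. It follows that (R2) removes at most $n\ln(2n)/\beta$ arrows in all. The whole procedure removes at most

$$sn\,(8+80\kappa+28\kappa^2)\le70\,\kappa^2sn$$

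arrows.

**III. Short paths.** At the end of a stage, every $v\in A(p)$ has a directed path to $p$ within $A(p)$ whose weight, not counting $p$, is at most $2\kappa\beta W_p$.

Indeed, let $f(v)$ be the least such weight. For $\theta\ge0$ put $U_\theta=\{v\in A(p);\ f(v)\le\theta\}$ and $V(\theta)=W_p-w(U_\theta)$. Since (R2) does not apply, $V(\theta)\le\beta W_p|\partial U_\theta|$. A node $v$ can belong to $\partial U_\eta$ only if $f(v)-w_v\le\eta<f(v)$. As $V$ is non-increasing,

$$2\beta W_p\,V(\theta+2\beta W_p)\le\int_\theta^\infty V(\eta)\,d\eta\le\beta W_p\int_\theta^\infty|\partial U_\eta|\,d\eta\le\beta W_p\,V(\theta).$$

Thus $V$ is at least halved on every interval of length $2\beta W_p$. Since $V(0)<2^\kappa$, one has $V(2\kappa\beta W_p)<1$. All weights are at least 1, so this value is zero.

**IV. No active route remains.** Suppose that, at the end of stage $j$, the current graph has an active route from $j$ to $i$ for a basic triplet $\langle i,j|C\rangle$. Stop the route at its first visit to $i$. All its nodes other than $i$ and the colliders are then open.

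Splitting the route at its colliders gives a sequence $j=p_0,p_1,\dots,p_k$, $k\ge0$, in which consecutive sets $A(p_{t-1})$ and $A(p_t)$ intersect and one of the following holds:

- $p_k=i$ and $p_1,\dots,p_{k-1}\in C$;
- $p_1,\dots,p_k\in C$ and $i$ has a child in $A(p_k)$.

Choose a shortest sequence with these properties. Its members are distinct, and the sets $A(p_t)$ of non-consecutive members are disjoint. Therefore $\sum_tW_{p_t}\le2w(N)=4n$.

The only node of $A(p)$ which may fail to be open is $p$ itself. Every common node of two consecutive sets is thus open. In particular, each $p_t\in C$ has an open parent, and $w_{p_t}\le\beta W_{p_t}$ because (R1) does not apply.

Build a new route from the paths of Step III. For each $t$, go against the arrows from $p_{t-1}$ to a node of $A(p_{t-1})\cap A(p_t)$, and then along the arrows to $p_t$. In the second case above, finish by going against the arrows from $p_k$ to the child of $i$, and then to $i$.

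This route is active with respect to $C$ and uses at most two paths for each $p_t$. Neither $i$ nor $j$ was isolated at the start. The weight of its node set is therefore at most

$$w_i+w_j+(4\kappa+1)\,\beta\sum_tW_{p_t}\le\frac n{2s}+20\kappa\beta n=\frac ns .$$

It is also an active route in $L$, which is a contradiction.

Later removals create no routes, so the final graph $L'$ satisfies all basic triplets. By (F3), $\mathcal M_K\subseteq\mathcal M_{L'}$. As $s\le\mathsf{gain}(K,L)$, the theorem follows. $\square$

Together with Observation 1.1, this gives the upper bound in Consequence 1.1.

REMARK 3.1 Some limits of the results should be noted.

- The multipliers in the defect are real. With integer multipliers their sum is at least $\mathsf{iso}(K,L)$, by the proof of Observation 1.1. The examples thus also separate real corrections from integer ones, but they say nothing about the ratio of $\mathsf{add}$ to the integer version of the defect.
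- The graph $K$ in Theorem 1.1 is dense. The theorem concerns the number of additions, and it does not give a comparable ratio for the total length of a path in the search space.
- For $s\ge2$ the exact exponent of $\Phi_s(n)$ is not determined. Theorem 1.3 shows that it is positive, that it is less than 1 for every fixed $s$, and that it tends to 1 as $s$ grows. $\triangle$
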